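\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thy}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\bf A moving-anchor method for solving relaxed monotone multi-valued variational inequalities with one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection methods for multi-valued variational inequalities usually assume that the mapping is lower semicontinuous and that a Minty solution exists. We give a randomized method, with one projection onto the feasible set per iteration, which needs neither assumption. It applies on a compact convex set to every upper semicontinuous, relaxed monotone mapping with compact convex values. The whole sequence of iterates converges almost surely to a solution, and an $\varepsilon$-solution is reached after a number of operations polynomial in the dimension and in $1/\varepsilon$. For Lipschitz and strongly relaxed monotone mappings we prove linear convergence for every condition number. The rate is exactly optimal for the selection oracle that we use, so neither inertia nor an extragradient step can improve it.
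\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be nonempty, closed and convex, and let $A:\R^n\to2^{\R^n}$ have nonempty compact convex values. The multi-valued variational inequality asks for $x^*\in C$ and $w^*\in A(x^*)$ with
\begin{equation}\label{vi}
\ip{w^*}{y-x^*}\ge0\qquad\forall y\in C.
\end{equation}

The methods of Korpelevich \cite{Kor} and Tseng \cite{Ts00} have led to many projection algorithms for \eqref{vi}; see \cite{BM,FC,LH}. In particular, Fang, Zhang and Chen \cite{FZC} proved the convergence of an inertial Tseng method. These results assume that $A$ is both upper and lower semicontinuous. They also need a \emph{Minty solution}, that is, a point $x^*\in C$ with
\begin{equation}\label{minty}
\ip{w}{y-x^*}\ge0\qquad\forall y\in C,\ \forall w\in A(y).
\end{equation}
This is usually obtained from pseudomonotonicity. Konnov's combined relaxation methods \cite{Kon} do without lower semicontinuity but keep \eqref{minty}. Minty-type solutions also underlie the recent ellipsoid methods \cite{AFSZ,SFJ} and the projection-free method \cite{DM}.

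These hypotheses leave little room for multi-valuedness. A continuous pseudomonotone mapping has only collinear values at each interior point of $C$ (Proposition \ref{rigid}). Condition \eqref{minty} already fails for $A(x)=x+[-1,1]$ on $[-2,2]$. A notion better suited to large values is \emph{relaxed monotonicity}:
\begin{equation}\label{rm}
\forall x,y\in\R^n\quad\forall w\in A(x)\quad\exists\nu\in A(y):\qquad\ip{\nu-w}{y-x}\ge\mu\|y-x\|^2,
\end{equation}
where $\mu\ge0$. This is Donchev's relaxed one-sided Lipschitz condition \cite{Don} for $-A$. It holds for monotone mappings and for $I-T$ with $T$ nonexpansive in the Hausdorff metric, and it is preserved by sums and convex hulls. Under \eqref{rm} the solution set may be nonconvex, and a vector $w\in A(x)$ need not separate $x$ from it. The usual Fej\'er and cutting-plane arguments are therefore unavailable.

The closest earlier work concerns the unconstrained inclusion $0\in A(x)$ with $\mu>0$. Beyn and Rieger \cite{BR} gave linearly convergent iterations for mappings that are $L$-Lipschitz in the Hausdorff metric, under restrictions that force $L\le2\mu$. Rieger and Weth \cite{RW} studied solvability in Hilbert spaces. We know of no earlier polynomial bound for the whole class \eqref{rm}.

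We prove the following.
\begin{itemize}
\item Let $C$ be compact, let $\mu=0$, and let $A$ be only upper semicontinuous. Then Algorithm \ref{alg} converges almost surely to a solution of \eqref{vi}, and its complexity is polynomial in $n$ and $1/\varepsilon$ (Theorem \ref{main}). It has no linesearch, and it uses $A$ only by minimizing linear functions over the sets $A(y)$.
\item Let $A$ be $L$-Lipschitz and $0<\mu<L$. Then a projection method converges with the factor $\sqrt{1-\mu^2/L^2}$, for every $C$ and every ratio $L/\mu$ (Theorem \ref{linear}). No deterministic method with the same oracle has a better worst-case bound (Theorem \ref{lower}).
\end{itemize}
Our hypotheses do not contain those of \cite{FZC}: a single-valued pseudomonotone mapping need not satisfy \eqref{rm}, and Theorem \ref{main} needs a bounded set.

The proof has three ingredients. A selection lemma shows that one vector can satisfy the monotonicity inequality and the Lipschitz inequality together. A smoothing of $A$, whose radius is an extra variable of the problem, reduces the general case to a locally Lipschitz one. Finally, a Lyapunov function that involves no solution replaces the distance to a Minty point. Several classical devices are used: anchoring \cite{Hal}, averaging over balls \cite{YNS}, the Frank--Wolfe iteration \cite{FW}, and perturbation by a series of squared distances as in the Borwein--Preiss principle \cite{BP}.

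Section \ref{pre} contains the definitions and the selection lemma. Section \ref{res} presents the algorithms and their analysis. Examples are given in Section \ref{ex}.

\section{Preliminaries}\label{pre}

We write $P_C$ for the projection onto $C$, $N_C(x)$ for the normal cone, $B(x,\delta)$ for the closed ball, and
\[
\sigma(x,p)=\max\{\ip wp:w\in A(x)\}.
\]
The mapping $A$ is upper semicontinuous if for all $x$ and $\varepsilon>0$ we have $A(y)\subset A(x)+B(0,\varepsilon)$ for $y$ near $x$. In that case $\sigma$ is upper semicontinuous and $A$ is bounded on bounded sets. It is lower semicontinuous at $x$ if for every $x_k\to x$, each $w\in A(x)$ is a limit of vectors $w_k\in A(x_k)$. It is $L$-Lipschitz if $|\sigma(x,p)-\sigma(y,p)|\le L\|x-y\|$ for all unit $p$; this is Lipschitz continuity in the Hausdorff metric.

We call $A$ \emph{$\mu$-relaxed monotone} if \eqref{rm} holds, and \emph{relaxed monotone} if it holds with $\mu=0$. An equivalent form of \eqref{rm} is
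\begin{equation}\label{sup}
\sigma(x+\tau p,p)\ge\sigma(x,p)+\mu\tau\|p\|^2\qquad\forall x,p\in\R^n,\ \forall\tau\ge0.
\end{equation}
It is pseudomonotone on $C$ if, for $x,y\in C$, the inequality $\ip w{y-x}\ge0$ for some $w\in A(x)$ implies $\ip\nu{y-x}\ge0$ for all $\nu\in A(y)$. The next fact belongs to the known single-directional properties \cite{AGH}.

\begin{pro}\label{rigid}
If $A$ is pseudomonotone on $C$ and lower semicontinuous at $x\in\operatorname{int}C$, then $A(x)$ lies on a line through the origin.
\end{pro}
\begin{proof}
Otherwise there are $w,w'\in A(x)$ and $p$ with $\ip wp>0>\ip{w'}p$. For small $\tau>0$, every $\nu\in A(x+\tau p)$ satisfies $\ip\nu p\ge0$. Such vectors cannot converge to $w'$.
\end{proof}

Since $A$ may be discontinuous, we measure accuracy in the manner of Goldstein \cite{Gol}.

\begin{Def}
A point $x\in C$ is an \emph{$\varepsilon$-solution} of \eqref{vi} if $\|w+\xi\|\le\varepsilon$ for some $w\in\conv A(B(x,\varepsilon))$ and $\xi\in N_C(x)$.
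\end{Def}

\begin{lem}\label{limit}
Let $A$ be upper semicontinuous. If $x_k$ is an $\varepsilon_k$-solution, $\varepsilon_k\to0$ and $x_k\to\bar x$, then $\bar x$ solves \eqref{vi}.
\end{lem}
\begin{proof}
The corresponding vectors $w_k$ satisfy $\dist(w_k,A(\bar x))\to0$, because $A(\bar x)$ is convex. So they have a cluster point in $A(\bar x)$. Now pass to the limit in $\ip{w_k}{y-x_k}\ge-\varepsilon_k\|y-x_k\|$ for $y\in C$.
\end{proof}

\begin{lem}\label{proj}
Let $K$ be closed and convex, $x\in K$, $\xi\in N_K(x)$ and $\lambda>0$. Put $x^+=P_K(x-\lambda v)$ and $d=(x-x^+)/\lambda$. Then $d-v\in N_K(x^+)$ and
\[
\|d\|^2+\|v+\xi-d\|^2\le\|v+\xi\|^2 .
\]
\end{lem}
\begin{proof}
The inclusion characterizes the projection. Monotonicity of $N_K$ then gives $\ip{v+\xi-d}{d}\ge0$, which is the stated inequality.
\end{proof}

The following selection lemma is used in both convergence theorems.

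\begin{lem}\label{sel}
Let $Q$ be nonempty, compact and convex, let $w,h$ be vectors, and let $0\le\mu<L$. Suppose that
\begin{equation}\label{selhyp}
\max_{\nu\in Q}\ip\nu p\ge\ip wp+\mu\tau-L\|h-\tau p\|
\end{equation}
for all unit $p$ and all $\tau\ge0$. Then some $\nu\in Q$ satisfies
\begin{equation}\label{adm}
\ip{\nu-w}h\ge\mu\|h\|^2\qquad\text{and}\qquad\|\nu-w\|\le L\|h\|.
\end{equation}
If $\mu=0$, it suffices to assume \eqref{selhyp} for $0\le\tau\le\|h\|$.
\end{lem}
\begin{proof}
If $h=0$, then \eqref{selhyp} with $\tau=0$ gives $w\in Q$. Let $h\ne0$ and
\[
D=\{v:\ip vh\ge\mu\|h\|^2,\ \|v\|\le L\|h\|\}.
\]
This set has interior points. For unit $p$, Lagrange duality gives
\[
\min_{v\in D}\ip vp=\max_{\lambda\ge0}\big(\lambda\mu\|h\|^2-L\|h\|\,\|p-\lambda h\|\big)=\max_{\tau\ge0}\big(\mu\tau-L\|h-\tau p\|\big).
\]
Here we put $\tau=\lambda\|h\|^2$ and used $\|h\|\,\|p-\lambda h\|=\|h-\tau p\|$, which follows by expanding squares. If $\mu=0$, the last maximum is attained at $\tau=\max\{\ip hp,0\}\le\|h\|$. By \eqref{selhyp}, no $p$ strictly separates the compact convex sets $Q$ and $w+D$. Hence they meet.
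\end{proof}

\section{Main results}\label{res}

\subsection{Upper semicontinuous mappings}

In this subsection $C$ is compact, and $A$ is upper semicontinuous and relaxed monotone. After rescaling $x$ and $A$ we may assume that
\begin{equation}\label{norm}
\operatorname{diam}C\le1,\qquad\|w\|\le1\ \text{ whenever }w\in A(y)\text{ and }\dist(y,C)\le1 .
\end{equation}
An \emph{oracle call} returns a minimizer of a given linear function over a given set $A(y)$. Ties may be broken by any measurable rule. The letter $c$ denotes absolute constants, which may change from line to line.

We first lift the problem to $\R^{n+1}$. Let
\[
\Omega=\{(x,z):\dist(x,C)\le\tfrac12,\ 0<z\le1\},
\]
and let $\zeta$ be uniformly distributed in $B(0,1)\subset\R^n$. For $X=(x,z)\in\Omega$ and $P=(p,\pi)\in\R^{n+1}$ put
\[
H(X,P)=2z\pi+\E\,\sigma\big(x+\tfrac12z^2\zeta,\ p+z\pi\zeta\big).
\]
The function $H(X,\cdot)$ is finite and sublinear. It is therefore the support function of a nonempty compact convex set $\hat A(X)\subset\R^{n+1}$.

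\begin{pro}\label{lift}
Let $X'=(x',z')=X+h$, where $B(X,\|h\|)\subset\Omega$. For every $W\in\hat A(X)$ there is $v$ such that
\[
W+v\in\hat A(X'),\qquad\ip vh\ge0,\qquad\|v\|\le17n\|h\|/z'^2 .
\]
\end{pro}
\begin{proof}
Fix a unit vector $P=(p,\pi)$. We first show that
\begin{equation}\label{Hmon}
H(X+\tau P,P)\ge H(X,P)\qquad(0\le\tau\le\|h\|).
\end{equation}
For fixed $\zeta$ let $y(t)=x+tp+\frac12(z+t\pi)^2\zeta$. Then $\dot y(t)=p+(z+t\pi)\pi\zeta$ and $y(\tau)-y(0)=\tau\dot y(\tau/2)$. By \eqref{sup},
\[
\sigma(y(\tau),\dot y(\tau/2))\ge\sigma(y(0),\dot y(\tau/2)).
\]
Both $\dot y(0)$ and $\dot y(\tau)$ lie within $\tau\pi^2/2$ of $\dot y(\tau/2)$. By \eqref{norm}, the functions $\sigma(y(0),\cdot)$ and $\sigma(y(\tau),\cdot)$ are $1$-Lipschitz. Hence
\[
\sigma(y(\tau),\dot y(\tau))\ge\sigma(y(0),\dot y(0))-\tau\pi^2 .
\]
The term $2z\pi$ increases by $2\tau\pi^2$, so \eqref{Hmon} follows on taking expectations.

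Next let $X_i=(x_i,z_i)\in\Omega$ for $i=1,2$, with $z_1\ge z_2$, and let $\rho=\|X_1-X_2\|$. We claim that
\begin{equation}\label{Hlip}
|H(X_1,P)-H(X_2,P)|\le17n\rho/z_1^2 .
\end{equation}
Let $Y_i$ be uniform on $B(x_i,z_i^2/2)$ and put $T_i=2(Y_i-x_i)/z_i$. Then $\|T_i\|\le1$ and
\[
H(X_i,P)=2z_i\pi+\E\,\sigma(Y_i,p+\pi T_i).
\]
If $z_1^2/2>2\rho$, the intersection of the two balls contains a ball of radius $z_1^2/2-2\rho$. So in all cases $Y_1$ and $Y_2$ can be coupled with $\Pr(Y_1\ne Y_2)\le4n\rho/z_1^2$. When $Y_1=Y_2$,
\[
\|T_1-T_2\|=\|2(x_2-x_1)/z_1+(z_2/z_1-1)T_2\|\le3\rho/z_1 .
\]
When $Y_1\ne Y_2$, the two integrands differ by at most $2\sqrt2<3$. The left side of \eqref{Hlip} is thus at most $2\rho+3\rho/z_1+12n\rho/z_1^2$, which proves the claim.

By \eqref{Hmon}, and by \eqref{Hlip} applied to $X'$ and $X+\tau P$,
\[
H(X',P)\ge\ip WP-17n\|h-\tau P\|/z'^2\qquad(0\le\tau\le\|h\|).
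\]
Lemma \ref{sel} with $\mu=0$ completes the proof.
\end{proof}

The point of $\hat A(X)$ nearest to a given vector can be approximated by sampling.

\medskip
\noindent\textbf{Procedure S}

\emph{Data.} A point $X=(x,z)\in C\times(0,\frac12]$, a vector $b\in\R^{n+1}$ and an integer $m\ge1$.

\emph{Step 0.} Set $v_0=0$ and $i=1$.

\emph{Step 1.} Write $v_{i-1}-b=(p,\pi)$ and draw a new $\zeta$. Let $\nu$ minimize $\ip{\cdot}{p+z\pi\zeta}$ over $A(x+\frac12z^2\zeta)$. Set
\[
G_i=\big(\nu,\ z(2+\ip\nu\zeta)\big),\qquad v_i=v_{i-1}+\tfrac2{i+1}(G_i-v_{i-1}).
\]

\emph{Step 2.} If $i=m$, return $S(X,b,m)=v_m$. Otherwise increase $i$ by one and go to Step 1.

\begin{pro}\label{sample}
The output $S(X,b,m)=(w,\omega)$ always has norm at most $2$, with $w\in\conv A(B(x,z^2/2))$ and $z\le\omega\le3z$. Moreover,
\[
\E\|S(X,b,m)-P_{\hat A(X)}(b)\|^2\le64/m .
\]
\end{pro}
\begin{proof}
The first assertions hold for each $G_i$, and $v_m$ is a convex combination of the $G_i$ with fixed weights. For each $P$ we have $\E\ip{G_i}P\le H(X,P)$. Hence $\E v_m\in\hat A(X)$.

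Let $v^*=P_{\hat A(X)}(b)$ and $f_i=\E\|v_i-b\|^2-\|v^*-b\|^2$. Given the earlier samples, the mean of $\ip{G_i}{v_{i-1}-b}$ equals $-H(X,b-v_{i-1})$, which is at most $\ip{v^*}{v_{i-1}-b}$. Also,
\[
2\ip{v^*-v_{i-1}}{v_{i-1}-b}\le\|v^*-b\|^2-\|v_{i-1}-b\|^2 .
\]
Expanding $\|v_i-b\|^2$ and using $\|G_i-v_{i-1}\|\le4$, we get
\[
f_i\le\frac{i-1}{i+1}f_{i-1}+\frac{64}{(i+1)^2}.
\]
By induction, $f_i\le64/(i+1)$ for $i\ge1$. Finally, $\ip{\E v_m-v^*}{v^*-b}\ge0$, so $\E\|v_m-v^*\|^2\le f_m$.
\end{proof}

We can now state the method. It stores an anchor $a_k\in\R^{n+1}$, a scale $s_k$, and landmarks $\ell^1,\ell^2,\dots\in C$. When the iterate moves far from a landmark, the anchor is shifted in the opposite direction. Put
\[
K=C\times\R,\qquad M=1600n,\qquad\gamma_k=\frac1{10\ln^2(k+2)},\qquad\beta_j=2^{-j-4}.
\]
Let $j(k)\ge1$ be the integer for which $k/2^{j(k)-1}$ is odd. We write $X_k=(x_k,z_k)$.

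\begin{algo}\label{alg}
Choose $x_1\in C$. Set $X_1=a_1=(x_1,\frac12)$, $s_1=1$, $\Xi_1=0$, $U_1=W_1=S(X_1,0,M^4)$, and $\ell^j=x_1$ for all $j$. Set $k=1$.

\emph{Step 1.} Let $\eta_k=(Ms_k^3)^{-2}$ and $V_k=s_kW_k+X_k-a_k$. Compute
\[
X_{k+1}=P_K(X_k-\eta_kV_k),\qquad d_k=\frac{X_k-X_{k+1}}{\eta_k},\qquad\Xi_{k+1}=\frac{d_k-V_k}{s_k}.
\]

\emph{Step 2.} Let $b_k=(a_k-X_{k+1})/s_k-\Xi_{k+1}$ and $m_k=\lceil(s_k/(\gamma_k\eta_k))^2\rceil$. Compute
\[
W_{k+1}=S(X_{k+1},b_k,m_k),\qquad U_{k+1}=W_{k+1}+\Xi_{k+1}.
\]

\emph{Step 3.} Let $t_k=(1+\gamma_k\eta_k)s_k$, $q_k=t_kU_{k+1}+X_{k+1}-a_k$ and $j=j(k)$. If
\begin{equation}\label{test}
\|x_{k+1}-\ell^j\|\ge1/j+64\|q_k\|,
\end{equation}
set $a_{k+1}=a_k-\beta_j(x_{k+1}-\ell^j,0)$ and then replace $\ell^j$ by $x_{k+1}$. Otherwise set $a_{k+1}=a_k$.

\emph{Step 4.} Set
\[
s_{k+1}=\max\Big\{t_k,\ \frac{\ip{U_{k+1}}{a_{k+1}-X_{k+1}}}{\|U_{k+1}\|^2}\Big\}.
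\]
Increase $k$ by one and go to Step 1.
\end{algo}

Step 1 contains the only projection onto $C$. After $k$ iterations, at most $1+\log_2k$ landmarks differ from $x_1$. We write $\ell^j_k$ for the value of $\ell^j$ at the start of iteration $k$. By Step 3,
\begin{equation}\label{anchor}
a_k=\Big(x_1+\sum_{j\ge1}\beta_j(x_1-\ell_k^j),\ \frac12\Big),\qquad\sum_{j\ge1}\beta_j=\frac1{16}.
\end{equation}

The first lemma shows that the algorithm is well defined and that $\|U_k\|\le\varepsilon$ is a valid stopping test.

\begin{lem}\label{well}
For every outcome of the sampling and every $k$, the following hold.
\begin{itemize}
\item[(i)] Both $z_k$ and $z_{k+1}$ lie in $[1/(8s_k),1/2]$, and both $X_k$ and $X_{k+1}$ lie in $B(a_k,2)$.
\item[(ii)] $\Xi_k\in N_C(x_k)\times\{0\}$, $\|U_k\|\ge z_k>0$, and $x_k$ is a $\|U_k\|$-solution.
\item[(iii)] $s_k<s_{k+1}\le16s_k$ and $\eta_k\le1/(k\gamma_k)$.
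\item[(iv)] $\|X_{k+1}-X_k\|<1/(8s_k)$ and $B(X_k,\|X_{k+1}-X_k\|)\subset\Omega$.
\end{itemize}
\end{lem}
\begin{proof}
We argue by induction, with the hypothesis $s_k\ge1$ and $1/(6s_k+2)\le z_k\le1/2$. The last coordinate of $W_k$ lies in $[z_k,3z_k]$. Hence
\[
(1-\eta_k(3s_k+1))z_k+\eta_k/2\le z_{k+1}\le(1-\eta_k)z_k+\eta_k/2 .
\]
Since $\eta_k(3s_k+1)\le1$, we obtain $1/(6s_k+2)\le z_{k+1}\le1/2$. Lemma \ref{proj} gives $\Xi_{k+1}\in N_K(X_{k+1})=N_C(x_{k+1})\times\{0\}$. So the last coordinate of $U_{k+1}$ is at least $z_{k+1}$. Step 4 is therefore well defined, and $s_{k+1}>s_k$. This closes the induction.

Assertion (i) now follows from \eqref{norm} and \eqref{anchor}. Assertion (ii) follows from Proposition \ref{sample} and $z_k^2/2\le\|U_k\|$.

In Step 4 we have $t_k\le2s_k$, and the second entry of the maximum is at most $2/z_{k+1}\le16s_k$. Also,
\[
1/\eta_{k+1}\ge(1+\gamma_k\eta_k)/\eta_k=1/\eta_k+\gamma_k .
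\]
As $\gamma_k$ decreases, this proves (iii). Finally, $\|X_{k+1}-X_k\|\le\eta_k\|V_k\|\le4s_k\eta_k<1/(8s_k)$, and (iv) follows from (i).
\end{proof}

Define the regularized residual
\[
r_k=s_kU_k+X_k-a_k=V_k+s_k\Xi_k .
\]
Lemma \ref{proj} gives
\begin{equation}\label{dr}
\|d_k\|^2\le\|r_k\|^2-\|r_k-d_k\|^2 .
\end{equation}
Step 4 ensures that $\ip{r_k}{U_k}\ge0$. This also holds for $k=1$, since $r_1=U_1$. Therefore
\begin{equation}\label{sign}
\ip{r_k}{X_k-a_k}\le\|r_k\|^2 .
\end{equation}
The convergence proof rests on the next two lemmas.

\begin{lem}\label{contr}
There are random variables $\Delta_k\ge0$ with $\E\sum_k\Delta_k\le c$ such that
\begin{equation}\label{qd}
\|q_k\|^2\le(1-\tfrac25\eta_k)\|d_k\|^2+\Delta_k .
\end{equation}
\end{lem}
\begin{proof}
With $b_0=0$, put
\[
e_k=\|W_k-P_{\hat A(X_k)}(b_{k-1})\|,\qquad\psi_k=s_k(e_k+e_{k+1})/\eta_k .
\]
We omit the index $k$ on $s,\eta,\gamma,\psi$ and $d$. Take $\bar W\in\hat A(X_k)$ with $\|\bar W-W_k\|=e_k$. By Lemma \ref{well} and Proposition \ref{lift}, there is $v$ with $\bar W+v\in\hat A(X_{k+1})$, $\ip vd\le0$ and
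\[
s\|v\|\le17\cdot64\,ns^3\eta\|d\|\le\sqrt{\eta/2}\,\|d\| .
\]
Consequently,
\[
\|(1-\eta)d+sv\|^2\le\big((1-\eta)^2+\eta/2\big)\|d\|^2\le(1-\eta/2)^2\|d\|^2 .
\]
Steps 1 and 2 give $s(W_k-b_k)=(1-\eta)d$. It follows that
\[
s\|W_{k+1}-b_k\|\le s\|\bar W+v-b_k\|+se_{k+1}\le(1-\eta/2)\|d\|+\eta\psi .
\]
Now
\[
q_k=(1+\gamma\eta)\,s(W_{k+1}-b_k)-\gamma\eta(X_{k+1}-a_k).
\]
Since $\gamma\le1/10$, we get $\|q_k\|\le(1-\frac25\eta)\|d\|+2\eta(\psi+\gamma)$. Convexity of the square yields \eqref{qd} with $\Delta_k=10\eta_k(\psi_k+\gamma_k)^2$.

Apply Proposition \ref{sample} conditionally on the history before Step 2. By the choice of $m_k$,
\[
\E(s_ke_{k+1}/\eta_k)^2\le64\gamma_k^2 .
\]
In the same way $\E(s_1e_1/\eta_1)^2\le64$. For $k\ge2$ we have $\gamma_{k-1}\le2\gamma_k$ and, by Lemma \ref{well}(iii), $s_k/\eta_k\le16^7s_{k-1}/\eta_{k-1}$. Hence $\E\psi_k^2\le c\gamma_k^2$. Using $\eta_k\le1/(k\gamma_k)$ we find $\E\Delta_k\le c\gamma_k/k$, which is summable.
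\end{proof}

Let $g_k=\beta_{j(k)}\|x_{k+1}-\ell_k^{j(k)}\|^2$ if \eqref{test} holds at iteration $k$, and let $g_k=0$ otherwise.

\begin{lem}\label{lyap}
For every $k$,
\begin{equation}\label{rq}
\|r_{k+1}\|^2\le\|q_k\|^2+g_k/16 .
\end{equation}
Moreover,
\begin{equation}\label{sums}
\E\Big[\sup_k\|r_k\|^2+\sum_k\eta_k\|r_k\|^2+\sum_kg_k\Big]\le c .
\end{equation}
\end{lem}
\begin{proof}
The number $s_{k+1}$ minimizes $\|sU_{k+1}+X_{k+1}-a_{k+1}\|$ over $s\ge t_k$. Hence
\[
\|r_{k+1}\|\le\|q_k\|+\|a_{k+1}-a_k\| .
\]
This gives \eqref{rq} when \eqref{test} fails. When it holds, let $j=j(k)$ and $\rho=\|x_{k+1}-\ell_k^j\|$. Then $\|q_k\|\le\rho/64$ and $\beta_j\le1/32$. So $2\beta_j\rho\|q_k\|+\beta_j^2\rho^2\le g_k/16$, and \eqref{rq} follows again.

For $X=(x,z)$ define
\[
\Phi_k(X)=\sum_{j\ge1}\beta_j\|x-\ell_k^j\|^2-\tfrac{17}{16}\|x-x_1\|^2-(z-\tfrac12)^2,
\]
and let $\Theta_k=8\|r_k\|^2+\Phi_k(X_k)$. By \eqref{anchor}, the sum $\Phi_k(X)+\|X-a_k\|^2$ does not depend on $X$. Using \eqref{sign} and $\|X_k-a_k\|\le2$, we obtain
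\begin{align*}
\Phi_k(X_{k+1})-\Phi_k(X_k)&\le2\eta_k\ip{d_k}{X_k-a_k}\\
&\le2\eta_k\|r_k\|^2+4\eta_k\|r_k-d_k\|\\
&\le2\eta_k\|r_k\|^2+\|r_k-d_k\|^2+4\eta_k^2 .
\end{align*}
From \eqref{dr}, \eqref{qd} and \eqref{rq},
\[
8\|r_{k+1}\|^2\le(8-3\eta_k)\|r_k\|^2-\|r_k-d_k\|^2+8\Delta_k+g_k/2 .
\]
Step 3 gives $\Phi_{k+1}(X_{k+1})=\Phi_k(X_{k+1})-g_k$. Adding these three relations,
\[
\Theta_{k+1}\le\Theta_k-\eta_k\|r_k\|^2-g_k/2+8\Delta_k+4\eta_k^2 .
\]
We have $\Theta_1\le32$ and $\Theta_k\ge8\|r_k\|^2-2$. Also $\sum_k\eta_k^2\le\sum_k(k\gamma_k)^{-2}\le c$. Summation over $k$ and Lemma \ref{contr} give \eqref{sums}.
\end{proof}

\begin{thy}\label{main}
Let $C$ be compact and convex. Let $A$ be upper semicontinuous and relaxed monotone with nonempty compact convex values, normalized by \eqref{norm}. Then Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] Almost surely, $\{x_k\}$ converges to a solution of \eqref{vi}.
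\item[(b)] There is a random variable $\Lambda$, with $\E\Lambda^2$ bounded by an absolute constant, such that every $x_k$ is a $\|U_k\|$-solution and
\[
\|U_k\|\le c\,\Lambda\Big(\frac{n^2\ln^2(k+2)}k\Big)^{1/6}.
\]
\item[(c)] Let $\varepsilon,\theta\in(0,1)$ and $R=1/(\varepsilon\sqrt\theta)$. With probability at least $1-\theta$, the test $\|U_k\|\le\varepsilon$ is met after $\tilde O(n^2R^6)$ projections and $\tilde O(n^6R^{20})$ oracle calls. Here $\tilde O$ hides absolute constants and powers of $\ln(2nR)$.
\end{itemize}
\end{thy}
\begin{proof}
Let $\Lambda=2+\sup_k\|r_k\|$. Then $\E\Lambda^2\le c$ by \eqref{sums}. The definition of $r_k$ and Lemma \ref{well} give
\begin{equation}\label{rate}
\|U_k\|\le\Lambda/s_k,\qquad M^2s_k^6=1/\eta_k\ge k\gamma_k .
\end{equation}
This proves (b).

By Markov's inequality, $\Lambda\le c/\sqrt\theta$ with probability at least $1-\theta$. On that event, every iteration which starts with $\|U_k\|>\varepsilon$ has $s_k\le cR$. By \eqref{rate} its index is $\tilde O(n^2R^6)$. It makes $m_k=\lceil M^4s_k^{14}/\gamma_k^2\rceil=\tilde O(n^4R^{14})$ oracle calls. This proves (c).

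For (a), fix an outcome for which $\sum_k\Delta_k$ and the three quantities in \eqref{sums} are finite. By \eqref{rate}, $s_k\to\infty$ and $U_k\to0$. In view of Lemma \ref{limit}, it suffices to show that $\{x_k\}$ converges.

Suppose first that $\sum_k\eta_k<\infty$. By \eqref{dr}, $\|X_{k+1}-X_k\|\le\eta_k\|r_k\|$. These numbers are summable, so $\{x_k\}$ converges.

Suppose now that $\sum_k\eta_k=\infty$. By \eqref{dr}, \eqref{qd} and \eqref{rq},
\[
\|r_{k+1}\|^2\le\|r_k\|^2+\Delta_k+g_k/16 .
\]
Hence $\|r_k\|$ has a limit. The limit is zero because $\sum_k\eta_k\|r_k\|^2<\infty$. By \eqref{dr} and \eqref{qd}, also $q_k\to0$.

Fix $j$. Each replacement of $\ell^j$ contributes at least $\beta_j/j^2$ to $\sum_kg_k$. So $\ell^j$ is replaced only finitely often, and it has a final value $\bar\ell^j$. For all large $k$ with $j(k)=j$, the test \eqref{test} fails, that is,
\[
\|x_{k+1}-\bar\ell^j\|<1/j+64\|q_k\| .
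\]
These indices form an arithmetic progression with difference $2^j$. Moreover, $x_{k+1}-x_k\to0$ by Lemma \ref{well}(iv). Therefore
\[
\limsup_{k\to\infty}\|x_k-\bar\ell^j\|\le1/j .
\]
Since $j$ is arbitrary, $\{x_k\}$ is a Cauchy sequence.
\end{proof}

\begin{rema}
Without a condition such as \eqref{rm}, no bound polynomial in $n$ and $1/\varepsilon$ is possible. Indeed, approximate Brouwer fixed points are a special case of $\varepsilon$-solutions, and they require exponentially many evaluations \cite{HPV}, even with randomization \cite{Bab}.
\end{rema}

\begin{rema}
Under the assumptions of Theorem \ref{main}, an $\varepsilon$-solution $x$ with $\varepsilon\le1$ also satisfies
\[
\sigma(y,y-x)\ge-3\varepsilon\qquad\forall y\in C .
\]
For single-valued monotone mappings this is the usual bound on the dual gap. To prove it, note that $\ip w{y-x}\ge-\varepsilon$ for the vector $w$ in the definition. The same inequality then holds for some $w'\in A(x')$ with $\|x'-x\|\le\varepsilon$. Now apply \eqref{rm} to $x'$, $w'$ and $y$.
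\end{rema}

\subsection{Lipschitz mappings}

Now let $C$ be any nonempty closed convex set. Let $A$ be $L$-Lipschitz and $\mu$-relaxed monotone with $0<\mu<L$, and put
\[
\varrho=\sqrt{1-\mu^2/L^2}.
\]
Given $w\in A(x)$, we call $\nu\in A(y)$ a \emph{successor} of $(x,w)$ at $y$ if \eqref{adm} holds with $h=y-x$.

Successors always exist. Indeed, for unit $p$ and $\tau\ge0$,
\[
\sigma(y,p)\ge\sigma(x+\tau p,p)-L\|h-\tau p\|\ge\ip wp+\mu\tau-L\|h-\tau p\|,
\]
so Lemma \ref{sel} applies. In particular, the point of $\{\nu\in A(y):\ip{\nu-w}h\ge\mu\|h\|^2\}$ nearest to $w$ is a successor.

\begin{algo}\label{alg2}
Choose $x_0\in C$ and $w_0\in A(x_0)$. Set $\lambda=\mu/L^2$ and $k=0$.

\emph{Step 1.} Compute $x_{k+1}=P_C(x_k-\lambda w_k)$.

\emph{Step 2.} Let $w_{k+1}$ be any successor of $(x_k,w_k)$ at $x_{k+1}$. Increase $k$ by one and go to Step 1.
\end{algo}

The factor $\varrho$ is classical for single-valued mappings. It appears in \cite{BR} for well-conditioned multi-valued mappings without constraints. The selection lemma removes both restrictions.

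\begin{thy}\label{linear}
The sequence $\{(x_k,w_k)\}$ of Algorithm \ref{alg2} converges to a solution $(x^*,w^*)$ of \eqref{vi}, and
\[
\dist(0,A(x_k)+N_C(x_k))\le\varrho^k\|w_0\|,\qquad\|x_k-x^*\|\le\frac2\mu\,\varrho^k\|w_0\| .
\]
\end{thy}
\begin{proof}
Let $d_k=(x_k-x_{k+1})/\lambda$, $\xi_0=0$ and $\xi_{k+1}=d_k-w_k$. By Lemma \ref{proj}, $\xi_k\in N_C(x_k)$ and $\|d_k\|\le\|w_k+\xi_k\|$. By \eqref{adm},
\[
\|w_{k+1}+\xi_{k+1}\|^2=\|d_k+(w_{k+1}-w_k)\|^2\le(1-2\lambda\mu+\lambda^2L^2)\|d_k\|^2=\varrho^2\|d_k\|^2 .
\]
This gives the first estimate, and also $\|x_{k+1}-x_k\|\le\lambda\varrho^k\|w_0\|$. Hence $\{x_k\}$ converges, and so does $\{w_k\}$ by \eqref{adm}. The second estimate follows from $\lambda/(1-\varrho)=(1+\varrho)/\mu$. The limit solves \eqref{vi} because $A$ and $N_C$ have closed graphs.
\end{proof}

\begin{rema}
Suppose that $A$ is $L$-Lipschitz and only relaxed monotone, and that $\operatorname{diam}C\le D$. Apply Theorem \ref{linear} to $A(x)+\varepsilon(x-x_0)/(2D)$. Then $\dist(0,A(x_k)+N_C(x_k))\le\varepsilon$ after
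\[
O\big((1+LD/\varepsilon)^2\ln(2+\|w_0\|/\varepsilon)\big)
\]
iterations, in every dimension.
\end{rema}

For single-valued mappings, an extragradient step lowers the cost per digit from order $L^2/\mu^2$ to order $L/\mu$; see \cite{Ts95,MOP}. We show that this gain is lost in the multi-valued case.

Let $C=\R^n$. A \emph{selection method with $N$ calls} is a deterministic method that is given $x_0$ and $w_0\in A(x_0)$. In each call it names a point $y$ and a pair $(x,w)$, where $w$ is a convex combination of vectors already received at $x$. It then receives some successor of $(x,w)$ at $y$. After $N$ calls it outputs an arbitrary point $\hat x$. The points may depend in any way on the earlier answers, so inertial, anchored and extragradient steps are all allowed.

\begin{thy}\label{lower}
Let $0<\mu<L$, $n\ge2N+3$ and $x_0,w_0\in\R^n$. For every selection method with $N$ calls there are an $L$-Lipschitz, $\mu$-relaxed monotone mapping $A$, with polytopes as values and $w_0\in A(x_0)$, and valid answers to the calls, such that
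\[
\dist(0,A(\hat x))\ge\varrho^{N+1}\|w_0\| .
\]
Algorithm \ref{alg2} with output $x_{N+1}$ attains this bound, and is therefore exactly optimal.
\end{thy}
\begin{proof}
We may assume $x_0=0$ and $w_0\ne0$. Put $y_0=0$. Suppose that call $k$ names $(x,w)$ and $y_k$, and let $h_k=y_k-x$. Choose a unit vector $e_k$ orthogonal to $w_0,h_1,\dots,h_k,e_1,\dots,e_{k-1}$. Answer with
\[
w_k=w+v_k,\qquad v_k=\mu h_k+\varrho L\|h_k\|e_k .
\]
Both inequalities in \eqref{adm} hold with equality. All answers lie in $w_0+V$, where $V=\operatorname{span}\{v_1,\dots,v_N\}$.

Consider the parallelepiped spanned by $w_0$ and the nonzero $v_k$. The vector $v_k$ has component $\varrho\|v_k\|$ along $e_k$, and $e_k$ is orthogonal to $w_0,v_1,\dots,v_{k-1}$. So the volume is at least $\|w_0\|\prod\varrho\|v_k\|$. By Hadamard's inequality, it is at most $\dist(w_0,V)\prod\|v_k\|$. Therefore
\begin{equation}\label{had}
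\|w\|\ge\varrho^N\|w_0\|\qquad\forall w\in w_0+V .
\end{equation}

Once $\hat x$ is known, choose a unit vector $e$ orthogonal to $\hat x$, $w_0$ and all $h_k,e_k$. It is then orthogonal to all $y_i$ and $w_i$. For $0\le i\le N$ let $f_i=\hat x-y_i$. Put $u_i=f_i/\|f_i\|$, or $u_i=0$ if $f_i=0$. Define
\[
J_iv=\ip{u_i}ve-\ip evu_i,\qquad F_i(x)=w_i+(\mu I+\varrho LJ_i)(x-y_i).
\]
Each $J_i$ is skew-symmetric with norm at most $1$. So each $F_i$ is $\mu$-strongly monotone and $L$-Lipschitz. Hence
\[
A(x)=\conv\{F_0(x),\dots,F_N(x)\}
\]
is $\mu$-relaxed monotone and $L$-Lipschitz. Since $w_i\in A(y_i)$, all answers were valid.

An element of $A(\hat x)$ with convex weights $\theta_i$ has the form $w+\mu f+\varrho L\tau e$, where
\[
w=\sum\theta_iw_i\in w_0+V,\qquad f=\sum\theta_if_i,\qquad\tau=\sum\theta_i\|f_i\|\ge\|f\| .
\]
Its squared norm is at least
\[
\|w+\mu f\|^2+\varrho^2L^2\|f\|^2=\|w\|^2+2\mu\ip wf+L^2\|f\|^2\ge\varrho^2\|w\|^2 .
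\]
Together with \eqref{had}, this proves the lower bound. Algorithm \ref{alg2} computes $x_{N+1}$ with $N$ calls, so the last assertion follows from Theorem \ref{linear}.
\end{proof}

Theorem \ref{lower} concerns an oracle that may return any successor. It makes no claim about methods that inspect the whole set $A(y)$.

\section{Examples}\label{ex}

The following examples are analytical. We report no numerical experiments.

\begin{exm}
Let $T_1,\dots,T_m$ be maximal monotone mappings with domain $\R^n$, and let $Q$ be nonempty, compact and convex. Then
\[
A(x)=\conv\big(T_1(x)\cup\dots\cup T_m(x)\big)+Q
\]
is upper semicontinuous. It is relaxed monotone because \eqref{sup} is preserved by maxima and sums. Thus Theorem \ref{main} applies on every compact convex set, and the decomposition of $A$ need not be known.

The first test problem of \cite{FZC} is
\[
A(x)=\{(x_1^2+t,x_2^2):0\le t\le1/5\},\qquad C=[0,10]^2 .
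\]
It has the above form once $x_i^2$ is extended outside $C$ as $x_i|x_i|$. By Proposition \ref{rigid}, it is not pseudomonotone.
\end{exm}

\begin{exm}
Identify $\R^2$ with $\mathbb C$, fix $\beta>0$, and put
\[
F_\theta(x)=(1+i\beta\theta)x-(\theta+i\beta),\qquad x_\theta=\frac{\theta+i\beta}{1+i\beta\theta},\qquad-1\le\theta\le1 .
\]
Take $\rho>\max_\theta|x_\theta|$ and $\varphi(x)=\max\{|x|-\rho,0\}$. Let
\[
A(x)=\{F_\theta(x):-1\le\theta\le1\}+\partial\varphi(x),\qquad C=B(0,2\rho).
\]
This mapping is upper semicontinuous and $1$-relaxed monotone with compact convex values. It is not lower semicontinuous on the circle $|x|=\rho$.

Each $F_\theta+\partial\varphi$ is maximal and strongly monotone, and its variational inequality has the unique solution $x_\theta$. So the solution set of \eqref{vi} is the circular arc from $-1$ through $i\beta$ to $1$, which is not convex. A Minty solution for $A$ would be one for every $F_\theta+\partial\varphi$, and would then equal every $x_\theta$. Hence there is none. Both hypotheses of \cite{FZC} fail here, while Theorem \ref{main} applies.
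\end{exm}

\section{Conclusions}

Relaxed monotone variational inequalities on compact convex sets can be solved with one projection per iteration, without lower semicontinuity and without a Minty solution. The iterates converge almost surely, and the cost is polynomial in the dimension and the inverse accuracy. In the Lipschitz and strongly relaxed monotone case, the plain projection method is exactly optimal among selection methods.

The exponents and constants in Theorem \ref{main} are large, and we do not claim that they are sharp or that the stated parameters are practical. It remains open whether the dependence on the dimension can be removed, and whether a bound polynomial in $n$ and $\ln(1/\varepsilon)$ is possible.

\end{document}
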